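# Robust Semi-Supervised Learning of Exponential-Family Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much unlabeled data can help a generative classifier when its model is correct, given a limit on the harm they may do when it is incorrect. We treat two-class exponential families of fixed dimension, with continuous features and a regular decision boundary. Arbitrary learners are compared with supervised maximum likelihood, uniformly over a Hölder ball of densities of smoothness β with a fourth-moment bound.

With n labeled samples, the supervised excess error under the model is of order 1/n. If β < 1, any reduction of its leading constant forces worst-case degradation of order $n^{-\max\{3/4,(1+\beta)/2\}}$, which exceeds the gain. If β > 1, an explicit constant, smaller in nondegenerate models, can be approached with degradation $O(\exp(-n^{1/4}/8))$. Going below that constant forces degradation of order $n^{-\max\{3/4,(4\beta+1)/(4\beta+2)\}}$ at every smoothness. Both polynomial exponents are sharp.

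## 1. Introduction

Unlabeled data improve a generative classifier when its model is correct and can damage it otherwise. Cozman, Cohen and Cirelo (2003) explained the damage for maximum likelihood: unlabeled samples pull the estimate toward a different limit. They closed with a conjecture and a challenge. The conjecture is that every method that profits from unlabeled data under a correct model is exposed to degradation under an incorrect one. The challenge is to find a method that escapes this.

We give a quantitative answer to both, for two-class exponential families that satisfy the conditions of Section 2. Degradation is measured in expected classification error, against supervised maximum likelihood with the same labeled samples. The semi-supervised learner is unrestricted.

The answer depends on the smoothness of the modeling errors.

- If the true density may be rougher than Lipschitz, the conjecture holds for every first-order gain. The worst-case loss is larger than the gain by a power of n.
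- If the true density is smoother than Lipschitz, part of the gain is available at a cost smaller than every power of n. The modeling error need not be small.
- We identify this part exactly. For any learner that gains more, the conjecture holds again, at every finite smoothness.

Sections 2 and 3 give the setting and review earlier work. Section 4 proves the lower bounds, including our main result, Theorem 2. It rests on the fact that a learner that avoids degradation must place its decision boundary, on average, where the supervised learner does. Section 5 constructs learners that match the bounds and discusses an example.

## 2. Semi-Supervised Learning under Modeling Errors

The features are $X\in\mathbb R^D$ and the class is $Y\in\{-1,1\}$. A classifier is a function $h:\mathbb R^D\to[-1,1]$, which predicts 1 with probability $(1+h)/2$. If $Q$ has density $q$, put $G_Q=q(\cdot,1)-q(\cdot,-1)$. The classification error is
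$$e_Q(h)=\tfrac12-\tfrac12\int hG_Q\,dx .$$
A *learner* $B$ maps $n$ labeled and $m$ unlabeled independent samples from $Q$ to a classifier. It may be randomized. We let $n\to\infty$ with $n/(n+m)\to\lambda\in[0,1)$.

The model is a minimal regular exponential family with densities
$$p_\theta(x,y)\propto p_0(x,y)\exp(\alpha(\theta)\cdot T(x,y)),$$
where $p_0>0$ and $T$ are infinitely differentiable in $x$. We use the mean parameter $\theta=E_\theta T\in\Theta\subset\mathbb R^d$. Put
$$g_\theta(x)=\log\frac{p_\theta(x,1)}{p_\theta(x,-1)},\qquad h_\theta=\operatorname{sign}g_\theta,\qquad \Gamma_\theta=\{g_\theta=0\},$$
with $h_\theta\equiv1$ for $\theta\notin\Theta$. Write $G_\theta$ for $G_{P_\theta}$. Under $P_\theta$, the excess over the Bayes error is
$$\xi_\theta(h)=\tfrac12\int|G_\theta|\,|h-h_\theta|\,dx .$$
Supervised maximum likelihood gives the classifier $A=h_{\hat\theta}$, where $\hat\theta=n^{-1}\sum_{i\le n}T(X_i,Y_i)$.

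For $\beta>0$, let $\|\cdot\|_\beta$ be the Hölder norm. It bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Let $\|\cdot\|_0$ be the supremum norm. The possible true distributions are
$$\mathcal Q(\beta,L)=\Big\{Q:\ \|q(\cdot,\pm1)\|_\beta\le L,\quad E_Q\big(|T(X,1)|+|T(X,-1)|\big)^4\le L\Big\}.$$
The *degradation* of a learner is
$$\delta_n(B)=\sup_{Q\in\mathcal Q(\beta,L)}\big[E_Q\,e_Q(B)-E_Q\,e_Q(A)\big]_+ .$$
The worst $Q$ may depend on $n$.

Gains are measured on a compact set $\Theta_0\subset\Theta$. We assume the following throughout.

**(A1)** For $\theta\in\Theta_0$, $\nabla_xg_\theta\neq0$ on $\Gamma_\theta$.

**(A2)** For every $\varepsilon>0$ there are a compact $K_\varepsilon\subset\mathbb R^D$ and $r_\varepsilon>0$ such that, for $\theta\in\Theta_0$ and $|s|\le r_\varepsilon$,
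$$\int_{K_\varepsilon^c}|G_\theta|\,1\{h_{\theta+s}\ne h_\theta\}\,dx\le\varepsilon|s|^2 .$$

**(A3)** For some $L'<L$, every $P_\theta$ with $\theta\in\Theta_0$ lies in $\mathcal Q(\beta,L')$.

For large $L$, these conditions cover Gaussian classes with distinct means and a common covariance. They also cover unequal covariances, when the precision matrices have a nonsingular difference and (A1) holds. The covariances may be restricted to be diagonal, as in Naive Bayes. To check (A2) in these cases, note that far from the origin $|\nabla_xg_\theta|$ is bounded below and the Hessian is bounded. Disagreement requires $|g_\theta|\le C(1+|x|)^2|s|$, so a unit ball at $x$ contributes at most $C(1+|x|)^4e^{-c|x|^2}|s|^2$.

Finally, let $t_\theta(x)=E_\theta[T\mid X=x]$, and define
$$\Sigma=\operatorname{Var}_\theta T,\qquad \Sigma_X=\operatorname{Var}_\theta t_\theta(X),\qquad \Sigma_\lambda=\Sigma-(1-\lambda)\Sigma_X,$$
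$$H=\int_{\Gamma_\theta}p_\theta(x,1)\,\frac{\nabla_\theta g_\theta\,\nabla_\theta g_\theta^\top}{|\nabla_xg_\theta|}\,d\sigma ,$$
where $\sigma$ is surface measure. Our results involve two constants and two exponents:
$$\kappa_0(\theta)=\tfrac12\operatorname{tr}(H\Sigma),\qquad \kappa_1(\theta)=\tfrac12\operatorname{tr}(H\Sigma_\lambda),$$
$$a_1=\max\Big\{\frac34,\frac{1+\beta}2\Big\},\qquad a_2=\max\Big\{\frac34,\frac{4\beta+1}{4\beta+2}\Big\}.$$

## 3. Can Unlabeled Data Help Without Hurting?

Under a correct model, the value of unlabeled data has been measured by O'Neill (1978), Castelli and Cover (1996) and Ţifrea et al. (2023). Under an incorrect one, Cozman et al. (2003) and Yang and Priebe (2011) describe the degradation of maximum likelihood. Their results leave open what other learners can do.

Several guarantees against degradation are known; Mey and Loog (2019) survey them. Li and Zhou (2015) assume that the true labeling is one of several low-density separators. Loog (2016) guarantees the likelihood on the training data. Krijthe and Loog (2018) prove impossibility for decreasing surrogate losses when improvement is required for every labeling. They suggest that guarantees in expectation might be attainable.

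A second line of work lowers asymptotic variance while preserving the supervised limit (Sokolovska et al., 2008; Kawakita & Kanamori, 2013; Zhang et al., 2019; Angelopoulos et al., 2023). The correction that we use in Theorem 3 is of this kind and goes back at least to Robins et al. (1994). The matrix $\Sigma_\lambda$ is the known efficiency bound for regular estimators of $E_QT$ (see Xu et al., 2025).

These variance results do not settle our question in either direction. Under an incorrect model, classification error is neither stationary nor necessarily convex at the limit, so a smaller variance can increase it. Conversely, a classifier need not come from a regular estimator. For quadratic loss in dimension three or more, shrinking toward a possibly biased estimate improves uniformly on the unbiased one (Green & Strawderman, 1991). One might therefore expect shrinkage to beat $\Sigma_\lambda$ at no cost. Theorem 2 shows that for classification error it cannot.

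Some ingredients below have precedents. Our changes of measure are in the spirit of Brown and Low (1996). The order $n^{-3/4}$ is the aggregation remainder of Lecué (2007) at excess error $1/n$ and margin parameter 2. His lower bound concerns a worst-case family of classifiers, whereas ours concerns a given model. The smoothing in Theorem 4 parallels Horowitz (1992).

## 4. Asymptotics of Unavoidable Degradation

We first record how decision boundaries move. The constant $C$ never depends on $n$ or $Q$.

**Lemma 1.** *For each compact $K\subset\mathbb R^D$ there is $r>0$ such that $\Theta_1=\{\theta:\operatorname{dist}(\theta,\Theta_0)\le3r\}$ lies in $\Theta$ and the following hold.*

*(a) For $\theta,\theta'\in\Theta_1$ and $s>0$, the set $\{x\in K:|g_\theta|\le s\}$ has volume at most $Cs$. Also, $h_{\theta'}=h_\theta$ on $\{x\in K:|g_\theta|>C|\theta'-\theta|\}$.*

*(b) Let $\beta>0$, let $v$ be supported in $K$ with $\|v\|_\beta<\infty$, and put $\Phi_v(\theta)=\frac12\int vh_\theta\,dx$. On each ball of radius $3r$ centered in $\Theta_0$, $\|\Phi_v\|_{1+\beta}\le C\|v\|_\beta$ and*
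$$\nabla\Phi_v(\theta)=\int_{\Gamma_\theta}v\,\frac{\nabla_\theta g_\theta}{|\nabla_xg_\theta|}\,d\sigma .$$

*Proof.* By compactness, (A1) persists on $\Theta_1\times K$ for small $r$. Locally in $\theta$, cover $K$ by finitely many boxes of two kinds. In the first kind, $g_\theta$ is bounded away from zero. In the second, after permuting and reflecting coordinates, $\partial_1g_\theta$ is bounded below by a positive constant and $\Gamma_\theta$ is a smooth graph $x_1=\varphi(x',\theta)$. This gives the volume bound. The rest of (a) holds because $g_\theta$ is Lipschitz in $\theta$.

For (b), a partition of unity reduces the claim to a box of the second kind. There
$$\nabla\Phi_v(\theta)=-\int v(\varphi(x',\theta),x')\,\nabla_\theta\varphi(x',\theta)\,dx' .$$
The right side has $\beta$-norm at most $C\|v\|_\beta$ as a function of $\theta$. It equals the stated surface integral because $\nabla_\theta\varphi=-\nabla_\theta g_\theta/\partial_1g_\theta$. Finitely many neighborhoods cover $\Theta_1$. ∎

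For the rest of this section, fix $\theta\in\Theta_0$ and drop it from $p$, $g$, $G$, $t$ and $\xi$. Unmarked expectations are under $P_\theta$. The function $\omega=G/g$ extends to a smooth positive function that equals $p(\cdot,1)$ on $\Gamma_\theta$.

A *cutoff* is a smooth, compactly supported $\chi:\mathbb R^D\to[0,1]$. Let $\xi^\chi$ and $H^\chi$ denote the integrals defining $\xi$ and $H$ with the factor $\chi$ inserted. Then $\xi^\chi(h_{\theta+s})=\Phi_{\chi G}(\theta)-\Phi_{\chi G}(\theta+s)$. On $\Gamma_{\theta+s}\cap\operatorname{supp}\chi$ we have $G=-\omega\, s\cdot\nabla_\theta g+O(|s|^2)$. So Lemma 1 gives the familiar quadratic expansion (compare Efron, 1975):
$$\xi^\chi(h_{\theta+s})=\tfrac12s^\top H^\chi s+o(|s|^2).\tag{1}$$

By (A2), $H-H^\chi\preceq2\varepsilon I$ whenever $\chi=1$ on $K_\varepsilon$, and (1) also holds without the cutoff. Lemma 1(a), (A2) and $\xi\le1$ give $\xi(h_{\theta+s})\le C|s|^2$ for all $s$, uniformly on $\Theta_0$. Hence
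$$nE\xi(A)\to\kappa_0,\qquad E\big(n\xi(A)\big)^2\le C.\tag{2}$$

Put $\Xi_h=n\xi(h)$. For bounded, compactly supported $v$, put
$$\Lambda_h(v)=\tfrac{\sqrt n}2\int v\,(h-h_\theta)\,dx .$$
This measures the signed displacement of the boundary of $h$. If $G_Q=G+v/\sqrt n$, then
$$n\big(e_Q(h)-e_Q(h_\theta)\big)=\Xi_h-\Lambda_h(v).\tag{3}$$
If $v$ is supported in $K$, splitting the integral at $|g|=s$ bounds $|\Lambda_h(v)|$ by $C_K\|v\|_0\sqrt n\,(s+\xi(h)/s)$. Optimizing over $s$ gives
$$|\Lambda_h(v)|\le C_K\|v\|_0\sqrt{\Xi_h}.\tag{4}$$

We also need likelihood ratios. For $u(x,y)$ with $Eu=0$, put $\bar u(x)=E[u\mid X=x]$. Define
$$\langle u,u'\rangle_n=Euu'+\tfrac mnE\bar u\bar u',$$
and let $N_n(u)$ be the associated norm. When $|u|\le\sqrt n$, the whole sample has the following likelihood ratio for the density $p(1+u/\sqrt n)$:
$$\mathcal L(u)=\prod_{i\le n}\Big(1+\frac{u(X_i,Y_i)}{\sqrt n}\Big)\prod_{i>n}\Big(1+\frac{\bar u(X_i)}{\sqrt n}\Big).$$
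For sequences of bounded norm, independence gives
$$E\mathcal L(u)\mathcal L(u')=\exp\langle u,u'\rangle_n+o(1),\qquad E\mathcal L(u)^4\le\exp\big(11N_n(u)^2\big).$$
In particular, if $N_n(u_n-u)\to0$, then $\mathcal L(u_n)-\mathcal L(u)\to0$ in $L^2$.

Below, $\psi$ is a fixed cutoff on $\mathbb R$ that equals 1 on $[-1,1]$.

**Rough modeling errors.** Here the class probabilities can be reversed inside the thin band where the supervised classifier makes its mistakes.

**Theorem 1.** *Let $0\le\beta<1$. If a learner $B$ has $\limsup nE_\theta\xi_\theta(B)<\kappa_0(\theta)$ at some $\theta\in\Theta_0$, then $\liminf n^{a_1}\delta_n(B)>0$.*

*Proof.* Suppose that $\delta_n=o(n^{-a_1})$ along a subsequence, and work along it. Since $a_1<1$, we can choose $\tau=\tau_n\to\infty$ with $n\delta_n=o(\tau)$ and $\tau=o(n^{1-a_1})$. Fix a cutoff $\chi$ and $R>0$. Put
$$v_n=\chi\,G\,\psi(\sqrt n\,g/R),\qquad q(x,y)=p(x,y)-y\tau v_n(x)/2 .$$

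The function $v_n$ has supremum $O(n^{-1/2})$, Lipschitz constant $O(1)$, and support of volume $O(n^{-1/2})$. Thus $\|\tau v_n\|_\beta=O(\tau n^{-(1-\beta)/2})\to0$. By (A3), $Q\in\mathcal Q(\beta,L)$ for large $n$.

Write $q=p(1+u_n/\sqrt n)$. Then $\bar u_n=0$ and $Eu_n^2=O(\tau^2/\sqrt n)\to0$, so $\mathcal L(u_n)\to1$ in $L^2$.

Let $\Xi'_h=\frac n2\int|v_n||h-h_\theta|\,dx$. This is at most $\Xi_h$ and is bounded by a constant. Since $v_n$ has the sign of $G$, (3) gives
$$n\delta_n\ \ge\ E_Q[\Xi_B-\Xi_A]+\tau E_Q[\Xi'_A-\Xi'_B].$$
Here $\Xi_B\ge0$, and $E_Q\Xi_A=O(1)$ by (2) and Cauchy–Schwarz. Divide by $\tau$ and replace $E_Q$ by $E$ to get
$$E\Xi_B\ge E\Xi'_B\ge E\Xi'_A-o(1).$$

By Lemma 1(a), $\Xi'_A=n\xi^\chi(A)$ when $\sqrt n|\hat\theta-\theta|<R/C$. By (1) and the central limit theorem,
$$\liminf E\Xi'_A\ge\tfrac12E\big[Z^\top H^\chi Z;\ |Z|<R/C\big],\qquad Z\sim N(0,\Sigma).$$
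The right side tends to $\kappa_0$ as $R\to\infty$ and then $\chi\uparrow1$. This contradicts the hypothesis. ∎

**Smooth modeling errors.** A smooth error cannot reverse the band in this way. It can still tilt the class probabilities across a wider band, too slightly to be detected. Such a tilt penalizes any difference between the mean positions of two boundaries.

**Theorem 2.** *Let $\beta\ge0$. If a learner $B$ has $\limsup nE_\theta\xi_\theta(B)<\kappa_1(\theta)$ at some $\theta\in\Theta_0$, then $\liminf n^{a_2}\delta_n(B)>0$.*

*Proof.* For $\beta\le1/2$ this follows from Theorem 1, since $a_1=a_2$ and $\kappa_1\le\kappa_0$. Let $\beta>1/2$, and suppose that $\delta_n=o(n^{-a_2})$ along a subsequence.

Fix a cutoff $\chi$, and define the vector-valued function and the random vector
$$w=\chi\,\omega\,\nabla_\theta g,\qquad W=\Lambda_B(w)-\Lambda_A(w).$$
Since $E\Xi_B$ is bounded, (4) shows that $W$ is bounded in $L^2$.

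Let $\mathcal U$ be the space of $u\in L^2(P_\theta)$ with $Eu=0$. If $\lambda=0$, require also $\bar u=0$. On $\mathcal U$, the norms $N_n$ are uniformly equivalent to the $L^2$ norm. Smooth, compactly supported functions are dense in $\mathcal U$. For $\lambda=0$, this follows by writing $u=(y-E[Y\mid X=x])\phi(x)$ and approximating $\phi$.

*Step 1: $E[\mathcal L(u)W]\to0$ for every smooth, compactly supported $u\in\mathcal U$.*

Put $\eta=n^{-1/(2\beta+1)}$, so that $n^{1-a_2}=\eta^{-1/2}$. Choose $\tau\to\infty$ with $n\delta_n=o(\tau)$ and $\tau=o(\eta^{-1/2})$. Let $v$ be a coordinate of $w$ or its negative, and put
$$v_n=v\,\psi(g/\eta),\qquad q=p\Big(1+\frac u{\sqrt n}\Big)+\frac{y\,\tau v_n}{2\sqrt n}.$$
We have $\|v_n\|_\beta=O(\eta^{-\beta})$ and $\eta^{-\beta-1/2}=\sqrt n$. Hence $\|q-p\|_\beta\to0$, and $Q\in\mathcal Q(\beta,L)$ for large $n$.

Write $q=p(1+u_n/\sqrt n)$. Then $\bar u_n=\bar u$ and $E(u_n-u)^2=O(\tau^2\eta)\to0$. So $\mathcal L(u_n)-\mathcal L(u)\to0$ in $L^2$.

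Let $v_0=\sum_yy\,p(\cdot,y)u(\cdot,y)$. By (3),
$$n\delta_n\ \ge\ E_Q\big[\Xi_B-\Xi_A-(\Lambda_B-\Lambda_A)(v_0)\big]-\tau E_Q(\Lambda_B-\Lambda_A)(v_n).$$
The first expectation is bounded below, by (2), (4) and Cauchy–Schwarz. Dividing by $\tau$ and replacing $\mathcal L(u_n)$ by $\mathcal L(u)$ gives
$$E\big[\mathcal L(u)\,(\Lambda_B-\Lambda_A)(v_n)\big]\ge-o(1).\tag{5}$$

The function $v-v_n$ vanishes where $|g|\le\eta$, so $|\Lambda_h(v-v_n)|\le C\Xi_h/(\eta\sqrt n)$. Taking the geometric mean with (4) gives
$$|\Lambda_h(v-v_n)|\le C\,\Xi_h^{3/4}(\eta\sqrt n)^{-1/2}.$$
Because $\beta>1/2$, this tends to zero in $L^{4/3}$ for $h=A$ and $h=B$. Since $\mathcal L(u)$ is bounded in $L^4$, we may replace $v_n$ by $v$ in (5). Using both signs of $v$ completes the step.

*Step 2: $W$ is asymptotically orthogonal to every score.*

For $u\in\mathcal U$ put
$$S(u)=n^{-1/2}\Big(\sum_{i\le n}u(X_i,Y_i)+\sum_{i>n}\bar u(X_i)\Big),$$
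so that $ES(u)^2=N_n(u)^2$. Take $u$ as in Step 1 and $0<s\le1$. The terms in the expansion of the product $\mathcal L(su)$ are orthogonal, so
$$E\big(\mathcal L(su)-1-sS(u)\big)^2\le e^{s^2N_n(u)^2}-1-s^2N_n(u)^2=O(s^4).$$
Step 1, applied to $su$ and to $0$, now gives $\limsup|E[S(u)W]|=O(s)$. Thus $E[S(u)W]\to0$. By density this holds for all $u\in\mathcal U$.

Apply this to the coordinates of
$$u^*=T-t(X)+\lambda\,(t(X)-\theta),$$
and write $S=S(u^*)$. Since $T-t(X)$ is orthogonal to every function of $X$,
$$ESS^\top\to\Sigma_\lambda,\qquad E\big[\sqrt n(\hat\theta-\theta)S^\top\big]=\Sigma_\lambda .$$
Also $E|S|^4=O(1)$.

By Lemma 1(b), $\Lambda_A(w)-H^\chi\sqrt n(\hat\theta-\theta)\to0$ in probability. It is bounded in $L^4$ by (2) and (4), so it tends to zero in $L^2$. Therefore
$$E[S\cdot\Lambda_B(w)]=E[S\cdot\Lambda_A(w)]+o(1)\to\operatorname{tr}(H^\chi\Sigma_\lambda).\tag{6}$$

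*Step 3: a boundary that satisfies (6) has a large excess error.*

For $s\in\mathbb R^d$ with $|s|\le R$, put $\theta_s=\theta+s/\sqrt n$ and
$$v_s=\sqrt n\,\chi\omega\,(g_{\theta_s}-g)=s\cdot w+O(n^{-1/2}).$$
For every classifier $h$,
$$n\xi^\chi(h)-\Lambda_h(v_s)=\tfrac n2\int\chi\omega\,g_{\theta_s}\,(h_\theta-h)\,dx .$$
The right side is minimized by $h=h_{\theta_s}$. By (1) and Lemma 1(b), the minimum is $-\frac12s^\top H^\chi s+o(1)$. With (4), this gives
$$\Xi_B\ \ge\ s\cdot\Lambda_B(w)-\tfrac12s^\top H^\chi s-o(1)\big(1+\sqrt{\Xi_B}\big),$$
where $o(1)$ is deterministic and uniform over $|s|\le R$.

Substitute $s=S\,1\{|S|\le R\}$ and take expectations. The truncation changes the left side of (6) by $O(1/R)$, because $S$ is bounded in $L^4$ and $\Lambda_B(w)$ in $L^2$. Hence
$$\liminf E\Xi_B\ \ge\ \tfrac12\operatorname{tr}(H^\chi\Sigma_\lambda)-O(1/R).$$
Letting $R\to\infty$ and then $\chi\uparrow1$ contradicts the hypothesis. ∎

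In Theorem 1, and in Theorem 2 when $\lambda=0$, the harmful distribution has exactly the feature distribution of $P_\theta$. No amount of unlabeled data reveals that the model is incorrect.

## 5. Learning Classifiers That Attain the Limits

Both of our learners have the form
$$B=(1-\chi)\,h_{\hat\theta}+\chi\,h_{\tilde\theta}$$
for some estimate $\tilde\theta$. The cutoff $\chi$ equals 1 on a compact set so large that $H-H^\chi$ is as small as we wish, uniformly on $\Theta_0$. Let $r$ and $\Theta_1$ come from Lemma 1 applied to its support. Define
$$F(s)=-\tfrac12E_Q[\chi(X)\,Y\,h_s(X)],\qquad s\in\mathbb R^d .$$
Then $|F|\le1/2$ and
$$e_Q(B)-e_Q(A)=F(\tilde\theta)-F(\hat\theta).\tag{7}$$
For $\beta>0$, Lemma 1(b) bounds $\|F\|_{1+\beta}$ near $\Theta_0$, uniformly over $\mathcal Q(\beta,L)$. Write $\theta_Q=E_QT$, and write $\hat F$ for $F$ with the expectation replaced by a sample average.

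**The gain that is almost free.** The first learner lowers the variance of $\hat\theta$ without changing its mean. It does so only after checking that the lower variance will help.

**Theorem 3.** *For every $\varepsilon>0$ there is a learner $B$, not depending on $\beta$ or $L$, such that $\limsup nE_\theta\xi_\theta(B)\le\kappa_1(\theta)+\varepsilon$ for all $\theta\in\Theta_0$, and*
$$\delta_n(B)=\begin{cases}O\big(n^{-(1+\beta)/2}\big)&\text{if }0<\beta\le1,\\[2pt] O\big(\exp(-n^{1/4}/8)\big)&\text{if }\beta>1.\end{cases}$$

*Proof.* Let $j=\lfloor n^{1/4}\rfloor$ and $k=2j^2$. Call the first $k$ labeled samples the *pilot*, and split them into $2j$ groups of size $j$. The learner proceeds as follows.

1. Let $\theta^\circ$ be the coordinatewise median of the means of $T$ in the first $j$ groups. If $\operatorname{dist}(\theta^\circ,\Theta_0)>r$ or $|\sum_{i\le k}T(X_i,Y_i)|>n^{3/4}$, stop with $\tilde\theta=\hat\theta$.
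2. Put $t=t_{\theta^\circ}$. In each remaining group compute $\operatorname{tr}(\hat J\hat M)$. Here $\hat J$ is the matrix of second difference quotients of $\hat F$ at $\theta^\circ$ with step $j^{-1/8}$, and $\hat M$ is the sample covariance of $T-t(X)$ minus that of $T$. Let $\hat\rho$ be the median of these $j$ numbers. If $\hat\rho>-1/\log n$, stop with $\tilde\theta=\hat\theta$.
3. Otherwise, let $\bar t$ be the mean of $t$ over all $n-k+m$ feature vectors outside the pilot. Put
$$\tilde\theta=\hat\theta-\zeta,\qquad \zeta=\frac1n\sum_{i=k+1}^n\big(t(X_i)-\bar t\,\big).$$

*Accuracy of the pilot.* We use the standard median bound. If $j$ independent estimates each lie in an interval with probability at least $3/4$, then their median lies outside it with probability at most $e^{-j/8}$. By Chebyshev's inequality, $|\theta^\circ-\theta_Q|\le Cj^{-1/2}$ except with probability $de^{-j/8}$.

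Suppose that $\beta>1$ and step 1 is passed. Put $\gamma=\min\{\beta-1,1\}$ and
$$M=\operatorname{Var}_Q(T-t(X))-\operatorname{Var}_QT,\qquad \rho=\operatorname{tr}\big(\nabla^2F(\theta^\circ)M\big).$$
Given $\theta^\circ$, the estimate $\hat M$ has error $O(j^{-1/2})$ in $L^2$. The estimate $\hat J$ has bias $O(j^{-\gamma/8})$ and standard deviation $O(j^{-1/4})$. So $|\hat\rho-\rho|\le Cj^{-\gamma/8}$ except with probability $e^{-j/8}$.

Call the pilot *accurate* when the applicable bounds hold. Inaccurate pilots contribute $O(e^{-j/8})$ to the expectation of (7).

*Effect of the correction.* Condition on an accurate pilot that passes step 1. The decision in step 2 is then fixed. The vector $n\zeta$ is a weighted sum of independent copies of $t(X)$. The weights sum to zero, and their squares sum to $nc_n$, where
$$c_n=\frac{(n-k)\,m}{n\,(n-k+m)}\to1-\lambda .$$
The weights on the labeled samples also sum to $nc_n$.

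Consequently $\hat\theta$ and $\hat\theta-\zeta$ have the same conditional mean $\theta_1$, and their fourth central moments are $O(n^{-2})$. Their conditional covariances satisfy
$$\operatorname{Var}(\hat\theta-\zeta)-\operatorname{Var}\hat\theta=\frac{c_n}n\big(\operatorname{Var}_Q(T-t(X))-\operatorname{Var}_QT\big).$$
The second check in step 1 gives $\theta_1=\theta_Q+O(n^{-1/4})$, and so $\theta_1=\theta^\circ+O(n^{-1/8})$.

Expand $F$ at $\theta_1$. Since $F$ is bounded, the Taylor remainder bounds hold on all of $\mathbb R^d$. If $\beta\le1$, the linear terms cancel and
$$E\big[F(\hat\theta-\zeta)-F(\hat\theta)\mid\text{pilot}\big]=O\big(n^{-(1+\beta)/2}\big).$$
This proves the first bound on $\delta_n$. If $\beta>1$, a second-order expansion gives
$$E\big[F(\hat\theta-\zeta)-F(\hat\theta)\mid\text{pilot}\big]=\frac{c_n}{2n}\big(\rho+O(n^{-\gamma/8})\big).\tag{8}$$
Step 3 is reached only if $\rho\le-1/\log n+Cj^{-\gamma/8}$. Then (8) is negative for all large $n$, uniformly in $Q$. So only inaccurate pilots can cause degradation, which proves the second bound.

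*Gain under the model.* For $Q=P_\theta$, the function $\chi G_\theta$ is smooth, so (8) applies whatever $\beta$ is. We have $\nabla^2F(\theta)=H^\chi$ by (1). Since $\theta^\circ\to\theta$ in probability, dominated convergence gives $M\to-\Sigma_X$ in probability. Thus $\rho$ is bounded and tends in probability to $-\operatorname{tr}(H^\chi\Sigma_X)$.

If this limit is negative, step 3 is reached with probability tending to one. If it is zero, the decision has no first-order effect. In both cases, (2), (7) and (8) give
$$nE_\theta\xi_\theta(B)\to\kappa_0-\tfrac{1-\lambda}2\operatorname{tr}(H^\chi\Sigma_X).$$
By the choice of $\chi$, this is at most $\kappa_1+\varepsilon$. ∎

**The remaining gain.** Call a semi-supervised estimator $\check\theta$ a *candidate* if, under each $P_\theta$ with $\theta\in\Theta_0$, $\sqrt n(\check\theta-\theta)$ converges in law to $N(0,V_\theta)$, with $V_\theta$ bounded on $\Theta_0$. Nothing is required of it under an incorrect model.

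For $\lambda>0$, standard likelihood theory supplies a candidate: one scoring step from $\hat\theta$ on the semi-supervised likelihood. It has the asymptotic covariance of semi-supervised maximum likelihood,
$$V_\theta=\lambda\,\Sigma\big(\lambda\Sigma+(1-\lambda)\Sigma_X\big)^{-1}\Sigma .$$
For this choice we write $\kappa_2=\frac12\operatorname{tr}(HV_\theta)$.

We use the following known result (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a measurable VC class of functions with envelope $f$, the supremum over the class of the absolute difference between sample mean and expectation has $L^2$ norm at most $C(Ef^2/n)^{1/2}$. The constant depends only on the VC index.

**Theorem 4.** *Let $\beta\ge0$. For every candidate and every $\varepsilon>0$ there is a learner $B$ with $\delta_n(B)=O(n^{-a_2})$ and*
$$\limsup nE_\theta\xi_\theta(B)\le\tfrac12\operatorname{tr}(HV_\theta)+\varepsilon\quad\text{for all }\theta\in\Theta_0 .$$

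*Proof.* Let $\theta^\circ$ now be the mean of $T$ over the first half of the labeled samples. For a constant $R\ge1$, define the event
$$\mathcal E=\big\{\operatorname{dist}(\hat\theta,\Theta_0)\le r,\ \ |\theta^\circ-\hat\theta|\le r,\ \ |\check\theta-\hat\theta|\le R/\sqrt n\big\}.$$
Put $\Delta=F(\check\theta)-F(\hat\theta)$. We first construct $\hat\Delta$ such that, uniformly over $\mathcal Q(\beta,L)$,
$$E_Q\big[|\hat\Delta-\Delta|;\ \mathcal E\big]\le C_R\,n^{-a_2}.\tag{9}$$

*Case $\beta\le1/2$.* Take $\hat\Delta=\hat F(\check\theta)-\hat F(\hat\theta)$, using all labeled samples. If $\operatorname{dist}(\theta_Q,\Theta_0)>2r$, then $\mathcal E$ has probability $O(n^{-2})$ and (9) holds.

Otherwise, for integers $l\ge1$, let $D_l$ be the supremum of
$$|(\hat F-F)(s)-(\hat F-F)(\theta_Q)|$$
over $s\in\Theta_1$ with $|s-\theta_Q|\le(l+R)/\sqrt n$. The functions $g_s$ span a finite-dimensional space, so the functions $\chi y(h_s-h_{\theta_Q})/2$ form a VC class of bounded index. By Lemma 1(a) and the bound on $q$, they have an envelope with second moment at most $C(l+R)/\sqrt n$. Hence $D_l$ has $L^2$ norm at most $C(l+R)^{1/2}n^{-3/4}$.

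The event $l-1\le\sqrt n|\hat\theta-\theta_Q|<l$ has probability at most $Cl^{-4}$. On its intersection with $\mathcal E$ we have $|\hat\Delta-\Delta|\le2D_l$. Cauchy–Schwarz and summation over $l$ give (9).

*Case $\beta>1/2$.* Let $\eta=n^{-1/(2\beta+1)}$. Choose $b_1,\dots,b_{\lceil\beta\rceil}$ with $\sum_lb_ll^i=1\{i=1\}$ for $1\le i\le\lceil\beta\rceil$. Using the second half of the labeled samples, estimate the derivative of $F$ at $\theta^\circ$ along each coordinate vector $z$ by
$$\eta^{-1}\sum_lb_l\big[\hat F(\theta^\circ+l\eta z)-\hat F(\theta^\circ)\big].$$
Call the resulting vector $\hat\nabla$.

Condition on the first half, with $\operatorname{dist}(\theta^\circ,\Theta_0)\le2r$. The bias is $O(\eta^\beta)$ by Taylor's theorem. The variance is $O(1/(n\eta))=O(\eta^{2\beta})$ by Lemma 1(a).

Put $\hat\Delta=\hat\nabla\cdot(\check\theta-\hat\theta)$. On $\mathcal E$,
$$|\hat\Delta-\Delta|\le\frac R{\sqrt n}\Big(|\hat\nabla-\nabla F(\theta^\circ)|+C\big(|\theta^\circ-\hat\theta|+R/\sqrt n\big)^{\min\{\beta,1\}}\Big).$$
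This gives (9), because $n^{-\min\{\beta,1\}/2}\le\eta^\beta$ and $n^{-1/2}\eta^\beta=n^{-a_2}$.

*The learner.* For another constant $R'$, set $\tilde\theta=\check\theta$ if $\mathcal E$ holds and $\hat\Delta\le R'n^{-a_2}$. Otherwise reject the candidate and set $\tilde\theta=\hat\theta$. By (7) and (9),
$$\delta_n\le(R'+C_R)\,n^{-a_2}.$$

Under $P_\theta$ we have $\Delta=O_P(1/n)=o_P(n^{-a_2})$. By Markov's inequality, the probability of rejection is therefore at most $C/R^2+2C_R/R'+o(1)$. Choose $R$ and then $R'$ to make this small. Now
$$\xi_\theta(B)\le\xi_\theta(h_{\check\theta})\,1_{\mathcal E}+\xi_\theta(A)\,1\{\text{reject}\}+\big(\xi_\theta(A)-\xi_\theta^\chi(A)\big).$$

Multiply by $n$ and take expectations. The first term is dominated by $C(R+\sqrt n|\hat\theta-\theta|)^2$, which is uniformly integrable. So its limit superior is at most $\frac12\operatorname{tr}(HV_\theta)$. The second term is small by (2) and Cauchy–Schwarz. The third tends to $\frac12\operatorname{tr}((H-H^\chi)\Sigma)$, which is small by the choice of $\chi$. ∎

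**A summary.** The table gives the order of worst-case degradation required by each level of gain. Entries without "at most" are both necessary and sufficient, up to a constant factor that depends on the target.

| Smoothness | Any constant between $\kappa_1$ and $\kappa_0$ | Any constant between $\kappa_2$ and $\kappa_1$ |
|---|---|---|
| $0\le\beta\le1/2$ | $n^{-3/4}$ | $n^{-3/4}$ |
| $1/2<\beta<1$ | $n^{-(1+\beta)/2}$ | $n^{-(4\beta+1)/(4\beta+2)}$ |
| $\beta=1$ | at most $n^{-1}$ | $n^{-5/6}$ |
| $\beta>1$ | at most $\exp(-n^{1/4}/8)$ | $n^{-(4\beta+1)/(4\beta+2)}$ |

The table takes $0<\lambda<1$ and excludes the endpoints. The three levels are distinct whenever $H\ne0$ and $\Sigma_X$ is nonsingular. The second condition says that unlabeled data have nonsingular Fisher information.

Indeed, $\kappa_0>\kappa_1$ is then immediate. For the other gap, put $b(x)=T(x,1)-T(x,-1)$ and $\pi(x)=P_\theta(Y=1\mid x)$. Since $\nabla_\theta g=\Sigma^{-1}b$,
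$$\nabla_\theta g(z)^\top(\Sigma-\Sigma_X)\nabla_\theta g(z)=E\big[\pi(X)(1-\pi(X))\,(b(z)^\top\Sigma^{-1}b(X))^2\big].$$
By continuity, this is positive whenever $b(z)\neq0$. Thus $\operatorname{tr}(H(\Sigma-\Sigma_X))>0$.

Now choose coordinates in which $\Sigma=I$ and $\Sigma_X$ is diagonal, with entries $\nu_i\in(0,1]$. Then $\Sigma_\lambda-V_\theta$ is diagonal with entries
$$\frac{(1-\lambda)^2\nu_i(1-\nu_i)}{\lambda+(1-\lambda)\nu_i}.$$
It dominates a positive multiple of $\Sigma-\Sigma_X$, so $\kappa_1>\kappa_2$. As $\lambda\to0$, $\kappa_2$ tends to zero while $\kappa_1$ stays positive.

**An example: Gaussian classes with an unknown mixing factor.** Cozman et al. (2003) illustrate degradation with two known Gaussian components and an unknown class probability $\theta$. Here $T=1\{y=1\}$. With $\nu=\operatorname{Var}\pi(X)/(\theta(1-\theta))$,
$$\frac{\kappa_1}{\kappa_0}=1-(1-\lambda)\nu,\qquad \frac{\kappa_2}{\kappa_0}=\frac\lambda{\lambda+(1-\lambda)\nu}.$$
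When unlabeled data are abundant, maximum likelihood removes almost all of the excess error. The robust gain amounts to multiplying the number of labels by $1/(1-\nu)$. This can still be large. For balanced classes, $1-\nu=4E[\pi(1-\pi)]$, which lies between two and four times the Bayes error.

In their example the features are in fact correlated within one class. Unlabeled data then raise the limiting error of maximum likelihood from 0.07356 toward 0.08141. That distribution belongs to $\mathcal Q(2,L)$ for large $L$. On it, the expected error of the learner of Theorem 3 exceeds the supervised error by at most $O(\exp(-n^{1/4}/8))$.

**Discussion.** Unlabeled data help in two ways. They remove the sampling noise in the labeled feature vectors, and this accounts for the step from $\kappa_0$ to $\kappa_1$. They also let the model infer the boundary from the shape of the feature distribution, and this accounts for the rest.

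Theorem 2 shows that no test or tuning rule makes the second use free. It applies to data-driven weighting of the unlabeled likelihood (Nigam et al., 2000), to goodness-of-fit pretests and to shrinkage. If any such method goes below $\kappa_1$, the ratio of its worst-case loss to its gain grows at least like $n^{1-a_2}$.

## 6. Conclusion

For two-class exponential families satisfying (A1)–(A3), we have determined the trade-off between first-order gains from unlabeled data and worst-case degradation relative to supervised maximum likelihood. The conjecture of Cozman et al. (2003) holds for all such gains when $\beta<1$. At every smoothness, it holds for all gains beyond $\kappa_0-\kappa_1$. When $\beta>1$, every smaller gain is available with degradation below every power of $n$.

Two questions remain open within this setting. At $\beta=1$ we have only an upper bound on the price of the first step. For $\beta>1$ we do not know whether the remaining degradation can be made exactly zero. Discrete features, for which the boundary does not move continuously, need a different analysis.
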